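# Sharp Simulation of Individual Differential Privacy by Pure Differential Privacy under Smooth Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual differential privacy (IDP) protects only the neighbors of the dataset that a curator actually holds, and lets the curator consult a *hint* about that dataset before choosing a mechanism. Protivash et al. showed that this is ordinary differential privacy when there is no hint, and that an unrestricted hint allows the whole dataset to be published. They left open whether this style of definition can offer a good balance of privacy and utility.

We analyze the range between these extremes for data drawn from a smooth prior. Call a prior $\kappa$-smooth if changing one record changes its density, relative to a fixed product distribution, by a factor of at most $e^\kappa$. Suppose the hint takes, on average, at most $K$ values on a dataset and its neighbors. Then the hint and the output of any $\epsilon$-IDP scheme can be reproduced, up to average total variation distance $\alpha$, by a *pure* differentially private mechanism with budget

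$$2\big(\epsilon+\kappa+\ln(3K/\alpha)\big).$$

This mechanism runs on the same dataset, is private in the worst case, and serves all such priors at once. It need not be computationally efficient. The bound does not depend on the number of records or on the sizes of the finite record and output domains. The coefficient 2 is optimal for each of $\epsilon$, $\kappa$ and $\ln K$.

Conversely, every pure differentially private mechanism can be run as a $0$-IDP scheme, using public randomness and a hint whose length depends only on its budget and the allowed failure probability.

## 1 Introduction

A statistical agency holds one dataset, yet differential privacy (DP) [1] constrains its behavior on every dataset it might have held. It is natural to hope that dropping the constraints on unrelated datasets would improve accuracy. Individual differential privacy (IDP) [2] and bootstrap differential privacy (BDP) [3] are built on this hope. IDP, for example, only asks that the actual dataset be hard to distinguish from its own neighbors.

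Protivash, Durrell, Ding, Zhang and Kifer [4] showed that the mechanisms recommended for IDP allow the dataset to be reconstructed at arbitrarily small reported privacy loss. They traced the problem to the *hint*, the information about the data that is used to select the mechanism. With no hint, IDP is differential privacy. With an unrestricted hint, it protects nothing. They ended with the question of whether such *empirical neighbors* definitions can balance privacy and utility.

The plausible candidates lie between the two extremes. An agency might use a short hint, such as a data-dependent noise scale [5]. It might also fix a mechanism in advance that satisfies IDP on nearly all datasets that are likely to occur. These cases are difficult because IDP imposes no constraint between two datasets at distance three. Standard conversions of a local guarantee into DP need good behavior out to a radius of about $\ln(1/\delta)/\epsilon$ (see Section 6).

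We show that radius one is enough when the data come from a smooth prior. The reason comes from additive combinatorics. By Plünnecke's inequality, a set that grows slowly when it is enlarged by one step has a large subset that grows slowly at every later step. We apply a version of this fact to the datasets that produce each output.

Our contributions are as follows. All domains are finite, and the mechanisms we construct need not be efficient.

- **A simulation theorem.** Consider an $\epsilon$-IDP scheme whose hint takes at most $K$ values on an average neighborhood. One pure DP mechanism with budget $2(\epsilon+\kappa+\ln(3K/\alpha))$ reproduces it up to error $\alpha$ under all $\kappa$-smooth priors for which this holds (Theorem 3.6 and Corollary 3.7). The records may be dependent. The prior is used only to measure accuracy, and privacy is unconditional.
- **Privacy on typical datasets gives privacy on all datasets.** A fixed mechanism that is $\epsilon$-IDP with probability $1-\beta$ under a $\kappa$-smooth prior is within error $\beta(1+2/\gamma)$ of a $2(\epsilon+\kappa+\gamma)$-DP mechanism (Corollary 3.8). A version of this holds for contingency tables sampled from an unknown population, provided the expected cell counts are large enough.
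- **Optimal constants.** None of the three coefficients 2 can be lowered, even for binary records (Theorem 5.1). Under a known product prior, as $\beta\to0$, the worst-case price of protecting the datasets that do not occur is therefore exactly a factor of two in the budget.
- **Groups and a converse.** Under $\kappa$-smooth priors, Group IDP with group size $k$ and a $b$-bit hint is simulated, up to any fixed error, by publishing the hint and then running an $O(\epsilon+\kappa+(b+1)/k)$-DP mechanism. Conversely, public randomness and $O(\epsilon k+1)$ hint bits suffice to run any $\epsilon$-DP mechanism at zero reported loss, with any fixed failure probability (Theorems 3.10 and 3.11).
- **BDP behaves differently.** On every dataset, a BDP scheme is the same as publishing its hint and then running an approximate DP mechanism, with $\delta$ exponentially small in the number of records (Theorem 4.1).

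Section 2 fixes notation. Section 3 presents the simulation theorem and its converse. Section 4 treats BDP, and Section 5 gives the lower bounds. We discuss related work in Section 6 and conclude in Section 7. All proofs are in the appendices.

## 2 Background and Notation

We use two models for the set $\mathcal D$ of datasets with $n$ records. Each has a distance $d$ and a *reference measure* $\nu$.

- In the **record model**, $\mathcal D=X^n$ for a finite set $X$, and $d$ is Hamming distance. The measure $\nu$ is any fixed product of full-support distributions on $X$.
- In the **table model**, $\mathcal D$ is the set of vectors of $m$ nonnegative integer cell counts with sum $n$, and $d(D,D')=\frac12\|D-D'\|_1$. The measure $\nu$ is counting measure.

Datasets at distance 1 are *neighbors*. We write $B_k(D)=\{D':d(D,D')\le k\}$ and $\nu[F]=\sum_D\nu(D)F(D)$. Mechanisms have finite range, and $M(\omega|D)$ is the probability that $M(D)=\omega$.

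### 2.1 Differential Privacy

**Definition 2.1.** A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(D)\in S]\le e^\epsilon\Pr[M(D')\in S]+\delta$ for all neighbors $D,D'$ and all sets $S$. When $\delta=0$, it is (pure) $\epsilon$-DP.

For a prior $\mu$ on $\mathcal D$, we compare two mechanisms by

$$\operatorname{err}_\mu(R,M)=\mathbb E_{D\sim\mu}\,\mathrm{TV}\big(R(D),M(D)\big).$$

This is the total variation distance between the *joint* laws of $(D,R(D))$ and $(D,M(D))$. It bounds the change in the expectation of any $[0,1]$-valued function of the data and the output. Examples are the accuracy of a statistic for the dataset at hand and the success of a reconstruction attack.

### 2.2 Smooth Priors

**Definition 2.2.** Let $\rho=\mu/\nu$ and $\kappa\ge0$. The prior $\mu$ is *$(\kappa,k)$-smooth at $D$* if

$$\rho(D)\le e^{\kappa\, d(D,D')}\rho(D')\qquad\text{for all }D'\in B_k(D).$$

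In the table model we also require every cell of $D$ to be at least $k$. We omit $k$ when $k=1$, and omit "at $D$" when the condition holds everywhere.

In the record model, $\nu$ is $0$-smooth. A Markov random field with base measure $\nu$ is $\kappa$-smooth if one record can change its energy by at most $\kappa$. Mixtures of $\kappa$-smooth priors are $\kappa$-smooth.

In the table model, sampling alone provides smoothness, and no reference population is needed.

**Lemma 2.3.** *Let $\kappa,\tau\in(0,1]$. Let $\mu$ be the law of the table of $n$ i.i.d. records, and suppose every expected cell count is at least $27\kappa^{-2}\ln(2m/\tau)$. Then $\mu$ is $\kappa$-smooth at $D$ with probability at least $1-\tau$ over $D\sim\mu$.*

## 3 Simulation of Individual Differential Privacy

We review IDP in Section 3.1 and introduce the quantity that controls its leakage in Section 3.2. We state the main theorem in Section 3.3 and explain the construction in Section 3.4. Section 3.5 covers groups and the converse. The results hold in both data models unless we say otherwise.

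### 3.1 A Review of IDP and Hints

**Definition 3.1** ([2]). A mechanism $M$ is *$(\epsilon,k)$-IDP at $D$* if, for all $D'\in B_k(D)$ and all $\omega$,

$$e^{-\epsilon\, d(D,D')}M(\omega|D')\le M(\omega|D)\le e^{\epsilon\, d(D,D')}M(\omega|D').$$

For $k=1$ we say $\epsilon$-IDP. For larger $k$ this is Group IDP with parameters $\epsilon,2\epsilon,\dots,k\epsilon$. It is implied by the simplified version used in [4], and the two agree when $\epsilon=0$.

The next definition is the hint framework of [4], except that we allow the guarantee to fail outside a set $G$.

**Definition 3.2.** An *$(\epsilon,k)$-IDP scheme* consists of a hint function $h$ on $\mathcal D$, a mechanism $M_a$ for each hint value $a$, and a set $G\subseteq\mathcal D$ of *certified* datasets. For every $D\in G$, the mechanism $M_{h(D)}$ must be $(\epsilon,k)$-IDP at $D$. The *release* and the *hint count* of the scheme are

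$$R(D)=\big(h(D),M_{h(D)}(D)\big),\qquad H_k(D)=\big|h(B_k(D)\cap G)\big|.$$

We include the hint in the release because $M_a$ is free to print $a$. A $b$-bit hint has $H_k\le2^b$, but long hints can also have small counts. For instance, the exact answer to a counting query has $H_1\le3$.

One might expect a $b$-bit hint to leak only $b$ bits. Syndrome decoding shows that this is false.

**Example 3.3.** Let $\mathcal D=\{0,1\}^n$ with $n=2^b-1$, and let $h(D)$ be the $b$-bit syndrome of $D$ for the Hamming code. Let $M_a$ output the unique word with syndrome $a$ that is within distance 1 of its input. Then $M_{h(D)}$ outputs $D$ on all of $B_1(D)$. It is $0$-IDP at $D$ and publishes the entire dataset.

### 3.2 The Spread of a Release

**Definition 3.4.** The *spread* of a mechanism $R$ at $D$, for a given $\epsilon\ge0$ and $G\subseteq\mathcal D$, is

$$\operatorname{sp}(D)=\sum_\omega\ \max_{D'\in B_1(D)\cap G}e^{-\epsilon\, d(D,D')}R(\omega|D').$$

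An empty maximum is 0.

Take $G=\mathcal D$. Then $R$ is $\epsilon$-DP exactly when its spread is 1 everywhere. For a deterministic function and $\epsilon=0$, the spread is the number of values taken on $B_1(D)$.

**Lemma 3.5.**

1. *The release of an $\epsilon$-IDP scheme has $\operatorname{sp}(D)\le H_1(D)$.*
2. *Fix numbers $\epsilon_t$ and $K_t$ for finitely many rounds $t$. In round $t$, an analyst chooses, as a function of the earlier releases, an $\epsilon_t$-IDP scheme with $G=\mathcal D$ and at most $K_t$ hint values. The transcript has spread at most $\prod_tK_t$ for $\epsilon=\sum_t\epsilon_t$.*
3. *In the record model, suppose $h$ takes at most $K$ values, and $R$ satisfies the $\epsilon$-DP inequality for all neighbors with the same hint. Then $\operatorname{sp}(D)\le1+nK$.*

The third item covers definitions that enforce DP only among datasets that share a published invariant.

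### 3.3 The Simulation Theorem

**Theorem 3.6.** *Let $R$ be any mechanism. Fix $G\subseteq\mathcal D$, $\epsilon,\kappa\ge0$ and $\gamma>0$. There is a $2(\epsilon+\kappa+\gamma)$-DP mechanism $M^*$ such that, for every prior $\mu$,*

$$\operatorname{err}_\mu(R,M^*)\le\theta+\frac{2}{e^\gamma-1}\Big(\mathbb E_{D\sim\mu}\operatorname{sp}(D)-1+\theta\Big).$$

*Here $\theta$ is the probability, over $D\sim\mu$, that $D\notin G$ or that $\mu$ is not $\kappa$-smooth at $D$.*

The mechanism $M^*$ is chosen before the prior. The following corollaries use the same $\theta$.

**Corollary 3.7 (Hints).** *Let $K\ge1$, $\kappa\ge0$ and $\alpha\in(0,1]$. For every $\epsilon$-IDP scheme there is a $2(\epsilon+\kappa+\ln(3K/\alpha))$-DP mechanism $M^*$ such that $\operatorname{err}_\mu(R,M^*)\le\alpha+\theta$ for every prior with $\mathbb E_\mu H_1\le K$.*

If all datasets are certified and the prior is $\kappa$-smooth, then $\theta=0$. Any function can serve as its own hint. So, under such a prior, a function that takes at most $K$ values on an average neighborhood can be computed *exactly*, with probability $1-\alpha$, using budget $2(\kappa+\ln(3K/\alpha))$. Its range may be arbitrarily large.

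**Corollary 3.8 (No hint).** *Let $M$ be any mechanism, and let $G$ be the set of datasets at which it is $\epsilon$-IDP. For $\kappa\ge0$ and $\gamma>0$, there is a $2(\epsilon+\kappa+\gamma)$-DP mechanism $M^*$ such that $\operatorname{err}_\mu(M,M^*)\le\theta(1+2/\gamma)$ for every prior.*

For example, suppose a mechanism on tables is $\epsilon$-IDP with probability $1-\beta$ under the true population, and the population satisfies Lemma 2.3. Then $M^*$ matches it up to error $(\beta+\tau)(1+2/\gamma)$. It needs no extra records and no knowledge of the population.

These results are consistent with the attack of [4]. That attack obtains a new hint, the local sensitivity, with every query. Together these hints identify the dataset, so the hint count is as large as it can be.

### 3.4 Building the Simulator

Fix a prior. For each output $\omega$, let $F_\omega(D)=\rho(D)R(\omega|D)$ at certified datasets where the prior is smooth, and let $F_\omega(D)=0$ elsewhere. We would like to replace $F_\omega$ by a nearby function $W_\omega$ whose logarithm is Lipschitz. Choosing $\omega$ with probability proportional to $W_\omega(D)$ is then an exponential mechanism [6].

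The smallest such function above $F_\omega$ may be far too large, because an isolated dataset contributes weight to its whole neighborhood. We therefore first trim $F_\omega$, trading lost mass against one-step growth, and only then extend it. The next lemma says that this controls growth at all distances. Its proof adapts Petridis's proof [7] of Plünnecke's inequality [8] from sets to functions.

**Lemma 3.9.** *Let $\lambda\ge0$, $\gamma>0$, $k\ge1$ and $F:\mathcal D\to[0,\infty)$. In the table model, assume that $F$ vanishes on tables with a cell smaller than $k$. Put*

$$U_jF(D)=\max_{D'\in B_j(D)}e^{-\lambda\, d(D,D')}F(D').$$

*There is a function $W\ge0$ with $W(D)\le e^{\lambda+\gamma}W(D')$ for all neighbors, and*

$$\nu[(F-W)_+]+\nu[(W-U_{k-1}F)_+]\le\frac1s\,\nu[U_kF-F],\qquad s=e^{\gamma k/2}-1.$$

*If $k=1$, the left side is $\nu[|F-W|]$, and one may take $s=(e^\gamma-1)/2$.*

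Summed over $\omega$, the right side is controlled by the average spread. A minimax argument then removes the dependence on the prior.

### 3.5 Group IDP and a Converse

A hint may itself be one person's secret bit, whatever the group size. Larger groups do, however, limit what can be released in addition to the hint.

**Theorem 3.10.** *Fix an $(\epsilon,k)$-IDP scheme, $\kappa\ge0$ and $\gamma>0$. There are $2(\epsilon+\kappa+\gamma)$-DP mechanisms $M_a^*$ such that $R^*(D)=(h(D),M^*_{h(D)}(D))$ satisfies, for every prior $\mu$,*

$$\operatorname{err}_\mu(R,R^*)\le\theta+\frac{\mathbb E_\mu H_k-1+\theta}{e^{\gamma k/2}-1}.$$

*Here $\theta$ is the probability that $D\notin G$ or that $\mu$ is not $(\kappa,k)$-smooth at $D$.*

For a $b$-bit hint, budget $2\epsilon+2\kappa+\frac4k\ln(1+2^b/\alpha)$ gives error at most $\alpha+\theta$. In the other direction, $b$ hint bits allow every mechanism with a budget of order $b/k$.

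**Theorem 3.11.** *Let $M$ be $\epsilon$-DP, and let $k,J\ge1$. There is a random $(0,k)$-IDP scheme, drawn independently of the data, with $G=\mathcal D$ and hints in $\{0,\dots,J\}$, such that for every $D$:*

1. *$\Pr[h(D)=0]=(1-e^{-2\epsilon k})^J$;*
2. *conditioned on $h(D)\ne0$, the output $M_{h(D)}(D)$ has exactly the law of $M(D)$.*

Thus $J=\lceil e^{2\epsilon k}\ln(1/\alpha)\rceil$ gives failure probability at most $\alpha$. Taking $M$ to be randomized response shows that a short hint can be used to leak information about every record at once.

## 4 A Brief Look at Bootstrap Differential Privacy

In the record model, $M$ is *$\epsilon$-BDP at $D$* if it is $\epsilon$-DP on the datasets that use only records occurring in $D$ [3]. The amplification in Example 3.3 cannot happen under BDP, and no prior is needed to see this.

**Theorem 4.1.** *Let $n\ge8$ and $\gamma>0$. For every mechanism $M$ there is an $\big(8\epsilon+\gamma,\ e^{-\gamma(\lfloor n/8\rfloor-1)}\big)$-DP mechanism that has exactly the same output distribution as $M$ at every dataset where $M$ is $\epsilon$-BDP.*

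Apply the theorem to each $M_a$. It shows that a BDP scheme amounts to publishing its hint and then running an approximate DP mechanism. In the attack of [4], it is the hints that reveal which records are present.

The two definitions differ because any two datasets that share a record can be joined by a path of bootstrap neighbors. IDP provides no such path.

## 5 Is the Factor of Two Necessary?

The factor of two in Theorem 3.6 comes from normalization, so it might appear to be an artifact of the proof. It is necessary for each of the three terms.

**Theorem 5.1.** *Let $\mathcal D=\{0,1\}^n$, let $\nu$ be uniform, and let $\beta>0$. Each statement below holds for all sufficiently large $n$.*

1. *If $0\le\epsilon'<2\epsilon$, there is a mechanism $R$ that is $\epsilon$-IDP at a fraction at least $1-\beta$ of the datasets, such that every $\epsilon'$-DP mechanism $M$ has $\operatorname{err}_\nu(R,M)\ge\frac1{4(1+e^\epsilon)}$.*
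2. *If $0\le\epsilon'<2\kappa$, there are a $\kappa$-smooth prior $\mu$ and a mechanism $R$ that is $0$-IDP with $\mu$-probability at least $1-\beta$, such that every $\epsilon'$-DP mechanism $M$ has $\operatorname{err}_\mu(R,M)\ge1-\beta$.*
3. *If $0\le\epsilon'<2\ln(K/28)$, there is a $0$-IDP scheme with $G=\mathcal D$ and $\mathbb E_\nu H_1\le K$, such that every $\epsilon'$-DP mechanism $M$ has $\operatorname{err}_\nu(R,M)\ge0.99$.*

In the first two cases, Corollary 3.8 makes the error tend to 0 with $\beta$ at every budget above $2\epsilon$ or $2\kappa$, respectively. In the third, Corollary 3.7 gives error $0.01$ at budget $2\ln(300K)$.

All three examples use one random codebook. Fix $q>1$ and $L>0$, and put $\eta=1/(q+1)$ and $r=\lfloor\eta n\rfloor$. Draw $J=\lceil L2^n/\binom nr\rceil$ independent uniform words $c_1,\dots,c_J\in\{0,1\}^n$. For a dataset $x$ and an integer $j$, define the shell

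$$S_j(x)=\{\omega:d(x,c_\omega)=r+j\}.$$

Its expected size tends to $Lq^j$. The number of nearby codewords thus grows by a factor of $q$ per step, which suggests that a budget just above $\ln q$ should be enough to name one. In fact twice that is needed.

**Lemma 5.2.** *Let $0\le\epsilon'<2\ln q$, and fix $j$. Let $V_j$ be the maximum of $\Pr_{x\sim\nu}[M(x)\in S_j(x)]$ over all $\epsilon'$-DP mechanisms, which may depend on the codebook. Then $\mathbb EV_j\to0$ as $n\to\infty$.*

Informally, the obstruction consists of rare datasets that lie $t$ steps from typical datasets of about $q^{2t}$ different codewords. A DP mechanism must share its probability among all of these codewords. IDP is free to ignore such datasets.

## 6 Related Work

The question and the hint framework are due to Protivash et al. [4], who settled the cases of no hint and an unrestricted hint. Nissim et al. [9] observed that a data-dependent noise scale can itself leak, and introduced smooth sensitivity. Other data-dependent or distributional relaxations include per-instance DP [10] and random DP [11]. Dixit et al. [12] connected privacy on typical datasets to Lipschitz testing under product distributions.

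The closest general tool is the extension theorem of Borgs et al. [13]. It extends a mechanism from a subset to all datasets at budget $2\epsilon$, but it requires the bound $e^{\epsilon d(D,D')}$ for *every* pair in the subset. IDP does not imply this, as Example 3.3 shows. Our extension and normalization steps follow theirs, and the trimming step replaces their hypothesis.

Propose-test-release [14] and its descendants [15, 16, 17] give approximate DP from good behavior on a neighborhood of radius about $\ln(1/\delta)/\epsilon$. Ghazi et al. [16] verify such a condition for i.i.d. data by a union bound over the neighborhood. A recent pure DP construction [18] has error that decays with the depth of the dataset inside a certified region. These conversions give guarantees at individual datasets. Ours gives an average guarantee, but it needs only radius one and tolerates a constant fraction of uncertified datasets. Theorem 4.1 combines the methods of [13, 14].

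Blanc, Pires and Pitassi [19], building on Bun et al. [20], proved that privacy measures satisfying four axioms, including strong composition, are equivalent to DP for statistical tasks. Their conversion increases the sample size polynomially. Our hypothesis is different, and our conversion keeps the same dataset and its joint law with the output. This is what matters for a census.

For $\epsilon=0$ and $G=\mathcal D$, the logarithm of the spread is the maximal leakage [21] of the mechanism restricted to one neighborhood. Theorem 3.11 uses the Poisson representation of Li and El Gamal [22] with the margin argument familiar from exponential-shift graph partitions [23]. A budget of $2\epsilon$ is a known upper bound for compressing local randomizers with random codebooks [24], and Lemma 5.2 is a lower bound of the same form. We know of no earlier published use of Plünnecke's inequality in privacy.

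## 7 Conclusion

Under smooth priors, IDP with a bounded hint count can be simulated by pure differential privacy. The worst-case budget is governed by $2(\epsilon+\kappa+\ln K)$, and each coefficient is optimal. The reported $\epsilon$ is only one term in this sum. Once the hint is charged for, the advantage of looking only at the actual dataset is a constant factor in the budget, plus terms for the prior and the simulation error.

Several questions remain open. Our simulator solves a convex program over all datasets, and we do not know when it can be made efficient. The lower bounds treat the three coefficients separately and in the record model. We have not determined the best constant in front of $b/k$ for larger groups.

## A Proofs from Sections 2 and 3

**Proof of Lemma 2.3.** Let $P_j$ be the cell probabilities. If $D'$ is obtained by moving a record from cell $i$ to cell $j$, then

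$$\frac{\mu(D)}{\mu(D')}=\frac{D_j+1}{nP_j}\cdot\frac{nP_i}{D_i}.$$

Suppose $|D_j-nP_j|\le\kappa nP_j/3$ for all $j$. Since $nP_j\ge6/\kappa$, we have $D_j+1\le(1+\kappa/2)nP_j\le e^{\kappa/2}nP_j$. Also $D_i\ge(1-\kappa/3)nP_i\ge e^{-\kappa/2}nP_i>0$. Hence $\mu$ is $\kappa$-smooth at $D$. By the Chernoff bound, the supposition fails with probability at most $\sum_j2e^{-\kappa^2nP_j/27}\le\tau$. ∎

**Proof of Lemma 3.5.** (1) For $D'\in B_1(D)\cap G$, IDP at $D'$ gives

$$e^{-\epsilon\, d(D,D')}R(a,\omega|D')\le\mathbf 1[h(D')=a]\,M_a(\omega|D).$$

Maximize over $D'$ and sum over $(a,\omega)$.

(2) Fix a transcript $(a_t,\omega_t)_t$. Let $M^{(t)}$ be the mechanism selected by $a_t$ and the earlier rounds. Suppose the transcript is possible at $D'\in B_1(D)$. Then each $M^{(t)}$ is $\epsilon_t$-IDP at $D'$, so the transcript has probability at most $e^{\epsilon d(D,D')}\prod_tM^{(t)}(\omega_t|D)$ at $D'$. Summing the product over transcripts, from the last round to the first, gives at most $\prod_tK_t$.

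(3) Group the neighbors of $D$ by the changed position and by their hint. There are at most $nK$ groups. Two members of one group are neighbors with the same hint. So if $E$ is a representative, every member $D'$ has $e^{-\epsilon}R(\omega|D')\le R(\omega|E)$. Each group contributes at most 1 to the spread, and so does $D$. ∎

**Proof of Lemma 3.9.** We first prove the lemma on a finite abelian group $\Gamma$, with counting measure and the word metric of a symmetric generating set. Sums are over $\Gamma$, and $\vee,\wedge$ denote pointwise maximum and minimum. For $\Phi\ge0$, put

$$P(\Phi)=\sum(U_k\Phi-\Phi).$$

All terms are nonnegative. The functional $P$ is continuous, positively homogeneous and translation invariant. Since $U_k(\Phi\vee\Psi)=U_k\Phi\vee U_k\Psi$ and $U_k(\Phi\wedge\Psi)\le U_k\Phi\wedge U_k\Psi$, we have

$$P(\Phi\vee\Psi)+P(\Phi\wedge\Psi)\le P(\Phi)+P(\Psi).\tag{1}$$

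*Step 1: trim.* Let $F'$ minimize $P(\Phi)+s\sum(F-\Phi)$ over $0\le\Phi\le F$. Comparison with $\Phi=F$ gives

$$P(F')+s\sum(F-F')\le P(F).\tag{2}$$

Comparison with functions below $F'$ gives, for $\Psi=F'$,

$$P(\Psi)-P(\Phi)\le s\sum(\Psi-\Phi)\qquad\text{whenever }0\le\Phi\le\Psi.\tag{3}$$

By homogeneity and translation invariance, (3) holds whenever $\Psi$ is a positive multiple of a translate of $F'$. For such $\Psi$ and any $\Phi\ge0$, inequalities (1) and (3) give

$$P(\Phi\vee\Psi)-P(\Phi)\le P(\Psi)-P(\Phi\wedge\Psi)\le s\sum(\Psi-\Phi\wedge\Psi)=s\sum(\Phi\vee\Psi-\Phi).\tag{4}$$

*Step 2: extend.* Define

$$W(x)=\max_{x'\in\Gamma}e^{-(\lambda+\gamma)d(x,x')}F'(x').$$

Then $F'\le W\le\max F$, and $W$ changes by a factor of at most $e^{\lambda+\gamma}$ between neighbors. Moreover, $W$ is the maximum of $F'$ and finitely many positive multiples of its translates. Add these one at a time and telescope (4):

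$$P(W)\le P(F')+s\sum(W-F').\tag{5}$$

*Step 3: bound the added mass.* Call $x$ *far* if the maximum defining $W(x)$ is attained at some $x'$ with $d(x,x')\ge k$. Put $A=\sum_{x\text{ far}}W(x)$.

If $x$ is far, let $x''$ be the point $k$ steps along a shortest path from $x$ to $x'$. Then $W(x'')\ge e^{(\lambda+\gamma)k}W(x)$, so $U_kW(x)\ge e^{\gamma k}W(x)$. Hence

$$P(W)\ge(e^{\gamma k}-1)A.$$

If $x$ is not far, then $W(x)\le U_{k-1}F'(x)$. Hence

$$\sum(W-U_{k-1}F)_+\le A,\qquad\sum(W-F')\le A+P(F').$$

Substitution in (5) gives $(e^{\gamma k}-1-s)A\le(1+s)P(F')$. When $1+s=e^{\gamma k/2}$, this says $A\le P(F')/s$.

If $k=1$, then $W=F'$ at points that are not far, so $\sum(W-F')\le A$. Now (5) gives $(e^\gamma-1-s)A\le P(F')$. When $s=(e^\gamma-1)/2$, this again says $A\le P(F')/s$.

In both cases, (2) yields

$$\sum(F-W)_++\sum(W-U_{k-1}F)_+\le\sum(F-F')+P(F')/s\le P(F)/s.$$

*Step 4: the record model.* Suppose first that the marginals of $\nu$ are rational. Choose $Q$ and a coordinatewise map $\pi:\mathbb Z_Q^n\to X^n$ that sends the uniform distribution to $\nu$. Hamming distance on $\mathbb Z_Q^n$ is a word metric. The map $\pi$ does not increase distances, and every dataset at distance $\ell$ from $\pi(x)$ has a preimage at distance $\ell$ from $x$. Therefore $U_j(F\circ\pi)=(U_jF)\circ\pi$.

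Apply the group case to $F\circ\pi$, and let $W(D)$ be the average of the resulting function over $\pi^{-1}(D)$. Uniform points in the fibers of two neighbors can be coupled to differ in one coordinate, so the ratio bound is preserved. The error bound is preserved by Jensen's inequality. For general $\nu$, approximate the marginals by rational ones and take a convergent subsequence of the functions $W$, which all lie between 0 and $\max F$.

*Step 5: the table model.* Let $Q=2n+1$. Let $\Gamma$ be the group of vectors in $\mathbb Z_Q^m$ with coordinate sum 0, generated by the vectors $e_i-e_j$. Fix a table $D_0$ and map $D$ to $D-D_0$.

This map is an isometry. Indeed, any zero-sum integer vector that is congruent but not equal to $D-D'$ has a coordinate of absolute value greater than $n$. It therefore needs more than $n\ge d(D,D')$ generators.

Extend $F$ by zero. By the assumption on $F$, every group element within distance $k$ of its support is the image of a table. So $U_kF$ vanishes outside $\mathcal D$. Apply the group case and restrict $W$ to $\mathcal D$. ∎

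We use two standard facts in the next proofs.

*Normalization.* Suppose the functions $W_\omega\ge0$ change by a factor of at most $e^\ell$ between neighbors. Then so does their sum $Z$, and $M(\omega|D)=W_\omega(D)/Z(D)$ is $2\ell$-DP. For every probability vector $p$ and every $c\ge0$,

$$c\cdot\mathrm{TV}(p,M(D))\le\sum_\omega|c\,p_\omega-W_\omega(D)|.\tag{6}$$

The case $c=0$ is trivial, and otherwise we may scale to $c=1$. If $Z(D)\le1$, normalization raises all weights, so the distance is at most $\sum_\omega(p_\omega-W_\omega(D))_+$. If $Z(D)\ge1$, it is at most $\sum_\omega(W_\omega(D)-p_\omega)_+$. If $Z$ vanishes somewhere, it vanishes everywhere. In that case any constant mechanism satisfies (6).

*Minimax* [25]. Let a function be continuous on a product of two nonempty compact convex sets, convex in the first argument and concave in the second. Then the minimum over the first and the maximum over the second may be exchanged.

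**Proof of Theorem 3.6.** Let $\mathcal P_k$ be the set of pairs $(\rho,\sigma)$ of nonnegative functions on $\mathcal D$ such that:

- $\nu[\rho]=1$;
- $\sigma(D)\le e^{\kappa d(D,D')}\rho(D')$ for all $D$ and all $D'\in B_k(D)$, so that in particular $\sigma\le\rho$;
- $\sigma$ vanishes outside $G$ and, in the table model, on tables with a cell smaller than $k$.

This is a nonempty compact convex set.

Fix $(\rho,\sigma)\in\mathcal P_1$. Put $\lambda=\epsilon+\kappa$, $s=(e^\gamma-1)/2$ and $F_\omega(D)=\sigma(D)R(\omega|D)$. The conditions on $\sigma$ give

$$U_1F_\omega(D)\le\rho(D)\max_{D'\in B_1(D)\cap G}e^{-\epsilon\, d(D,D')}R(\omega|D').$$

Hence $\sum_\omega\nu[U_1F_\omega-F_\omega]\le\nu[\rho\cdot\operatorname{sp}-\sigma]$.

Apply Lemma 3.9 to each $F_\omega$, and normalize the resulting functions $W_\omega$. This gives a $2(\lambda+\gamma)$-DP mechanism $M$. By (6),

$$\rho(D)\,\mathrm{TV}(R(D),M(D))\le\rho(D)-\sigma(D)+\sum_\omega|F_\omega(D)-W_\omega(D)|.$$

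Summing against $\nu$ gives

$$\nu[\rho\cdot\mathrm{TV}(R,M)]-\nu[\rho-\sigma]-\tfrac1s\,\nu[\rho\cdot\operatorname{sp}-\sigma]\le0.\tag{7}$$

The left side is continuous, convex in $M$ and linear in $(\rho,\sigma)$. The $2(\lambda+\gamma)$-DP mechanisms with the range of $R$ form a compact convex set. By the minimax theorem, one such mechanism $M^*$ satisfies (7) for all pairs in $\mathcal P_1$.

Given $\mu$, take $\rho=\mu/\nu$. Let $\sigma$ equal $\rho$ at the datasets of $G$ where $\mu$ is $\kappa$-smooth, and 0 elsewhere. This pair is in $\mathcal P_1$ and has $\nu[\sigma]=1-\theta$, so (7) is the claimed bound. ∎

**Proof of Corollaries 3.7 and 3.8.** For the first, use Lemma 3.5(1) and $\gamma=\ln(3K/\alpha)$. Then $2/(e^\gamma-1)\le\alpha/K$ and $\mathbb E_\mu\operatorname{sp}-1+\theta\le K$. For the second, use a constant hint, so that $\operatorname{sp}\le1$, and note that $e^\gamma-1\ge\gamma$. ∎

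**Proof of Theorem 3.10.** Fix $(\rho,\sigma)\in\mathcal P_k$. Put $\lambda=\epsilon+\kappa$, $s=e^{\gamma k/2}-1$ and

$$F_{a,\omega}(D)=\sigma(D)\,\mathbf 1[h(D)=a]\,M_a(\omega|D).$$

Group IDP at certified datasets and the conditions on $\sigma$ give

$$U_kF_{a,\omega}(D)\le\mathbf 1[a\in h(B_k(D)\cap G)]\,\rho(D)M_a(\omega|D).\tag{8}$$

Hence $\sum_{a,\omega}\nu[U_kF_{a,\omega}-F_{a,\omega}]\le\nu[\rho H_k-\sigma]$.

Obtain $W_{a,\omega}$ from Lemma 3.9. For each $a$, normalize over $\omega$ to get a $2(\lambda+\gamma)$-DP mechanism $M'_a$. At a dataset $D$ with $h(D)=a$, inequality (8) implies $U_{k-1}F_{a,\omega}(D)\le\rho(D)M_a(\omega|D)$. So (6) gives, with all functions evaluated at $D$,

$$\rho\cdot\mathrm{TV}(M_a,M'_a)\le\rho-\sigma+\sum_\omega\Big[(F_{a,\omega}-W_{a,\omega})_++(W_{a,\omega}-U_{k-1}F_{a,\omega})_+\Big].$$

Summing against $\nu$, the error is at most $\nu[\rho-\sigma]+\frac1s\nu[\rho H_k-\sigma]$. Apply the minimax theorem to the family $(M'_a)_a$, and choose $(\rho,\sigma)$ from $\mu$ as before, now using $(\kappa,k)$-smoothness. ∎

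**Proof of Theorem 3.11.** Since $M$ is pure DP, its support is the same at all datasets. A *seed* consists of an independent rate-1 Poisson process on $(0,\infty)$ for each output $\omega$ in this support. Given $D$, divide the arrival times of process $\omega$ by $M(\omega|D)$ and mark them with $\omega$. Their union is a rate-1 Poisson process with independent marks of law $M(D)$. Let $f(D)$ be the first mark, and let $T_1<T_2$ be the first two times.

Call the seed *good for $D$* if $T_2>e^{2\epsilon k}T_1$. The ratio $T_1/T_2$ is uniform on $(0,1)$ and independent of the marks. So the seed is good with probability $e^{-2\epsilon k}$, independently of $f(D)$.

Passing to $D'\in B_k(D)$ changes each time by a factor between $e^{-\epsilon k}$ and $e^{\epsilon k}$. For a good seed the first arrival stays first. Thus $f$ is constant on $B_k(D)$, which means that it is $(0,k)$-IDP at $D$.

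Draw $J$ independent seeds, and let $M_a$ be the function $f$ of seed $a$. Let $h(D)$ be the index of the first seed that is good for $D$, or 0 if there is none. Let $M_0$ be constant. Both claims follow. ∎

## B Proofs from Section 4

**Proof of Theorem 4.1.** Let $G$ be the set of datasets at which $M$ is $\epsilon$-BDP. We may assume it is nonempty.

Suppose $E,E'\in G$ and $d(E,E')<n$. They have the same record in some position. Copy this record into every position where they differ. This turns both into the same dataset, along paths that use only records of $E$ and of $E'$, respectively. Hence

$$M(\omega|E)\le e^{2\epsilon\, d(E,E')}M(\omega|E').\tag{9}$$

Put $\ell=\lfloor n/8\rfloor$ and $t(D)=d(D,G)$. For $t(D)<2\ell$, define

$$W_\omega(D)=\max_{E\in G,\ d(D,E)\le6\ell}e^{-4\epsilon\, d(D,E)}M(\omega|E).$$

We claim that the maximum is attained within distance $3t$ of $D$, where $t=t(D)$. Let $E_0$ be a nearest point of $G$, and suppose $j=d(D,E)$ lies in $[3t,6\ell]$. Then $d(E,E_0)\le j+t<n$, and (9) gives

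$$e^{-4\epsilon j}M(\omega|E)\le e^{-2\epsilon j+2\epsilon t}M(\omega|E_0)\le e^{-4\epsilon t}M(\omega|E_0).$$

This proves the claim. In particular, $W_\omega(D)=M(\omega|D)$ on $G$. Since $3t+1\le6\ell$, this maximizer is also admissible for each neighbor $D'$ with $t(D')<2\ell$. So $W_\omega(D)\le e^{4\epsilon}W_\omega(D')$. Normalization gives a mechanism $M'$ that is $8\epsilon$-DP on $\{t<2\ell\}$ and equals $M$ on $G$.

Now draw $T\in\{1,\dots,2\ell\}$ with $\Pr[T=j]\propto e^{\gamma\min(j,\,2\ell+1-j)}$. Run $M'$ if $t(D)<T$, and otherwise output a failure symbol. On $G$, this always runs $M'$.

For neighbors $D,D'$, put $\Delta=t(D')-t(D)\in\{-1,0,1\}$. Match the value $T=j$ at $D$ with $T=j+\Delta$ at $D'$. Matched values give the same test result, and their probabilities are within a factor $e^\gamma$. The resulting output probabilities are within a factor $e^{8\epsilon}$. At most one value of $j$ is unmatched. It is an endpoint, so its probability is at most $e^{-\gamma(\ell-1)}$. ∎

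## C Proofs from Section 5

Expectations in this appendix are over the codebook, and limits are as $n\to\infty$. The distribution of the codebook looks the same from every $x$. We use three elementary facts.

- **(F1)** For fixed $j$, $\binom n{r+j}/\binom nr\to q^j$. For all $j$, this ratio is at most $q_n^j$, where $q_n=(n-r)/(r+1)\to q$.
- **(F2)** For fixed $x$ and finitely many $j$, the sizes $|S_j(x)|$ converge jointly to independent Poisson variables with means $Lq^j$. This is the Poisson limit of a multinomial distribution.
- **(F3)** Given these shells, their words are independent and uniform on their spheres. For a fixed number of such words, the fraction of coordinates with any given pattern of disagreements with $x$ converges in probability to the probability of that pattern under independent Bernoulli$(\eta)$ disagreements. This follows from the first two moments.

**Proof of Lemma 5.2.** We use only that $r/n\to\eta$ and $J\binom nr2^{-n}\to L$. Replacing $(r,L)$ by $(r+j,Lq^j)$, we may therefore assume $j=0$. Fix positive integers $t$ and $A$.

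*Step 1: a weighted packing bound.* For $\omega\in S_0(x)$, let $I(x,\omega)$ be the set of coordinates where $c_\omega$ agrees with $x$ and every word of $S_{2t}(x)$ disagrees with $x$. Put $a(x)=|S_{2t}(x)|$ and

$$w(a)=\mathbf 1[a\le A]\,\big(n(1-\eta)\eta^a\big)^{-t}.$$

For each ordered tuple $T$ of $t$ distinct coordinates in $I(x,\omega)$, let $z$ be $x$ with the coordinates of $T$ flipped. Send weight $w(a(x))$ from $(x,\omega)$ to $(z,\omega)$. Let $\mathrm{out}(x,\omega)$ and $\mathrm{in}(z,\omega)$ be the total weights sent and received.

An $\epsilon'$-DP mechanism has $M(\omega|x)\le e^{\epsilon't}M(\omega|z)$ along each transfer, and $\sum_\omega M(\omega|z)\le1$. Therefore

$$\sum_x\sum_{\omega\in S_0(x)}M(\omega|x)\le\sum_x\sum_{\omega\in S_0(x)}(1-\mathrm{out}(x,\omega))_++e^{\epsilon't}\sum_z\max_\omega\mathrm{in}(z,\omega).$$

The right side does not depend on $M$. So, for any fixed $x$ and $z$,

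$$\mathbb EV_0\le\mathbb E\sum_{\omega\in S_0(x)}(1-\mathrm{out}(x,\omega))_++e^{\epsilon't}\,\mathbb E\max_\omega\mathrm{in}(z,\omega).\tag{10}$$

*Step 2: the weight sent.* Condition on $\omega\in S_0(x)$. Then $a(x)$ is still asymptotically Poisson with mean $Lq^{2t}$. Given also $a(x)=a\le A$, fact (F3) shows that $|I(x,\omega)|/n\to(1-\eta)\eta^a$. Hence $\mathrm{out}(x,\omega)\to1$ in probability. The first term of (10) thus tends to $L\Pr[\mathrm{Poisson}(Lq^{2t})>A]$.

*Step 3: the weight received.* Only indices $\omega\in S_t(z)$ receive weight. Let $x$ be $z$ with a tuple $T$ flipped. A word in $S_j(z)$ that disagrees with $z$ on exactly $\ell$ coordinates of $T$ lies in $S_{j+t-2\ell}(x)$. So $T$ contributes to $\mathrm{in}(z,\omega)$ only if both of the following hold:

1. $c_\omega$ disagrees with $z$ on all of $T$;
2. for each $\ell=1,\dots,t$, no word of $S_{t+2\ell}(z)$ disagrees with $z$ on exactly $\ell$ coordinates of $T$.

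In that case, $a(x)$ is the number of words of $S_t(z)$ that agree with $z$ on all of $T$.

Condition on the sizes $N_\ell=|S_{t+2\ell}(z)|$ for $0\le\ell\le t$, and put

$$b_\ell=\binom t\ell\eta^\ell(1-\eta)^{t-\ell},\qquad u=1-b_0+b_0\eta^{-t}=1-b_0+q^t.$$

There are at most $n^t$ tuples. Thus $\mathrm{in}(z,\omega)$ is at most the average over $T$ of $(1-\eta)^{-t}\eta^{-t\,a(x)}$ times the indicator of conditions 1 and 2. By (F3), for each of the $N_0$ choices of $\omega$, this average converges in probability to

$$q^{-t}\,u^{N_0-1}\prod_{\ell=1}^t(1-b_\ell)^{N_\ell}.\tag{11}$$

Here $q^{-t}=\eta^t(1-\eta)^{-t}$ accounts for $\omega$. Each other word of $S_t(z)$ contributes $u$, and the product accounts for condition 2.

The weight received is always at most $((1-\eta)\eta^A)^{-t}$, a constant. By bounded convergence and (F2), $\limsup\mathbb E\max_\omega\mathrm{in}(z,\omega)$ is at most the expectation of (11) for independent $N_\ell\sim\mathrm{Poisson}(Lq^{t+2\ell})$. That expectation is

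$$\frac{q^{-t}}u\exp\Big(Lq^{2t}-Lq^t\sum_{\ell=0}^tb_\ell q^{2\ell}\Big)=\frac{q^{-t}}u\le q^{-2t},$$

because $\sum_\ell b_\ell q^{2\ell}=(1-\eta+\eta q^2)^t=q^t$.

Letting $A\to\infty$ in (10) gives $\limsup\mathbb EV_0\le(e^{\epsilon'}/q^2)^t$. This holds for every $t$, so the limit is 0. ∎

**Proof of Theorem 5.1.** For $\lambda>\ln q$, put

$$Z_\lambda(x)=\sum_\omega e^{-\lambda|d(x,c_\omega)-r|},\qquad g_\lambda=\sum_{j\in\mathbb Z}e^{-\lambda|j|}q^j<\infty.$$

By (F1) and dominated convergence, $\mathbb EZ_\lambda(x)\to Lg_\lambda$. The terms of $Z_\lambda(x)$ are independent and lie in $[0,1]$, so its variance is at most its mean. The same is true if we keep only the terms from chosen shells. Given $j_0$, write $S(x)=\bigcup_{|j|\le j_0}S_j(x)$ and $V=\sum_{|j|\le j_0}V_j$.

*Part 1.* We may assume $\beta\le0.1$. Choose $q$ with $e^{\epsilon'/2}<q<e^\epsilon$, and put $z_0=\frac1{2(1+e^\epsilon)}$. Define

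$$p_\omega(x)=\frac{z_0}{Lg_\epsilon}e^{-\epsilon|d(x,c_\omega)-r|},\qquad Y(x)=\sum_\omega p_\omega(x).$$

Let $R(x)$ output $\omega$ with probability $p_\omega(x)/\max(1,Y(x))$, and output 0 with the remaining probability.

We claim that $R$ is $\epsilon$-IDP wherever $Y(x)\le2z_0$. At a neighbor, each $p_\omega$ changes by a factor of at most $e^\epsilon$, and the sum stays below 1. This handles the outputs $\omega\ne0$. For the output 0, the bound $Y\le1/(1+e^\epsilon)$ gives

$$1-e^\epsilon Y\ge e^{-\epsilon}(1-Y),\qquad1-e^{-\epsilon}Y\le e^\epsilon(1-Y).$$

This proves the claim.

The mean of $Y(x)$ tends to $z_0$. Choose $j_0$ so that the mean of $Y_0(x)=\sum_{\omega\in S(x)}p_\omega(x)$ tends to at least $0.9z_0$. This choice does not depend on $L$. Both variances are $O(1/L)$. So for a large fixed $L$ and all large $n$, Chebyshev's inequality gives

$$\Pr\big[Y(x)>2z_0\text{ or }Y_0(x)<0.8z_0\big]\le\beta/2.$$

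By Markov's inequality and Lemma 5.2, for large $n$ some codebook has at most a $\beta$ fraction of such $x$ and has $V\le0.2z_0$. For this codebook, $R$ is $\epsilon$-IDP at a fraction at least $1-\beta$ of the datasets. Every $\epsilon'$-DP mechanism $M$ satisfies

$$\operatorname{err}_\nu(R,M)\ge\Pr[R(x)\in S(x)]-V\ge0.9\cdot0.8z_0-0.2z_0>z_0/2.$$

*Part 2.* Choose $q$ with $e^{\epsilon'/2}<q<e^\kappa$. Let $\mu$ have density $\rho=Z_\kappa/\nu[Z_\kappa]$. This prior is $\kappa$-smooth. The normalizer $\nu[Z_\kappa]$ is the same for every codebook and tends to $Lg_\kappa$. Let $R(x)$ be the smallest index of a codeword nearest to $x$.

We can sample from $\mu$ in three steps. Choose $\omega$ uniformly. Choose $j$ with probability proportional to $e^{-\kappa|j|}\binom n{r+j}$. Then choose $x$ uniformly at distance $r+j$ from $c_\omega$.

Fix $j_0$ so that the limiting probability of $|j|>j_0$ is below $\beta/2$. The other codewords are independent of $x$. By (F1), the probability that one of them is within distance $r+j_0+2$ of $x$ has limit superior at most $L\sum_{i\le j_0+2}q^i$. Choose $L$ so that this is below $\beta/2$.

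Let $G$ be the set of $x$ such that $R$ is constant on $B_1(x)$ and $R(x)\in S(x)$. Then $R$ is $0$-IDP on $G$. If neither of the two events above occurs, then $x\in G$. Hence $\limsup\mathbb E\,\mu(G^c)<\beta$.

By the Cauchy–Schwarz inequality, every $\epsilon'$-DP mechanism $M$ satisfies

$$\Pr_{x\sim\mu}[M(x)=R(x)]\le\mu(G^c)+\big(\nu[\rho^2]\,V\big)^{1/2}.\tag{12}$$

The variance bound gives $\mathbb E\,\nu[\rho^2]\le1+1/\nu[Z_\kappa]=O(1)$, and Lemma 5.2 gives $\mathbb EV\to0$. By Cauchy–Schwarz again, the last term of (12) has mean tending to 0. So for large $n$, some codebook makes the right side of (12) less than $\beta$. Since $R$ is deterministic, this gives both claims.

*Part 3.* Take $q=K/28>1$ and $L=6$. Let $h(x)$ be the smallest index in $S_0(x)$, or 0 if the shell is empty. Let $M_a$ always output $a$. This is a $0$-IDP scheme with $G=\mathcal D$.

A nonzero hint at a neighbor of $x$ lies in $S_{-1}(x)\cup S_1(x)$. Thus $H_1(x)\le2+|S_{-1}(x)|+|S_1(x)|$. The mean of this bound tends to $2+6/q+6q<14q$. So for large $n$, we have $\nu[H_1]\le K$ with probability more than $1/2$.

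An $\epsilon'$-DP mechanism reproduces the release with probability at most $\nu\{x:S_0(x)=\emptyset\}+V_0$. The mean of this quantity tends to $e^{-6}<0.0025$. So for large $n$, it is at most $0.01$ with probability more than $3/4$. Some codebook satisfies both conditions. ∎
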